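# A short proof of the dual fractionality theorem for undirected multiflow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai proved that, for a cyclically even terminal weight, the dual of the undirected maximum multiflow problem has a half-integral optimum if the tight span of the weight has dimension at most two, and has unbounded fractionality otherwise. We give a short proof of both statements that assumes only elementary facts on polyhedra. The first follows from an explicit formula that rounds all points of the tight span with one random threshold. This formula replaces the construction of $l_1$-grids and the proof of their orientability. The second follows from a chain of copies of $K_{2,3}$ attached to six terminals.

## 1 Introduction and main results

Consider an undirected graph $G=(V,E,c)$ with capacities $c:E\to\mathbf R_+$ and a set $S\subseteq V$ of terminals. A *weight* is a symmetric function $\mu:S\times S\to\mathbf R_+$ with zero diagonal, and an *$S$-path* is a path $W$ between two distinct terminals $s_W,t_W$. The weighted maximum multiflow problem asks for a fractional packing of $S$-paths of greatest value, where one unit on $W$ is worth $\mu(s_W,t_W)$. We study its linear programming dual:

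$$
\begin{array}{lll}
M^*(G;S,\mu) & \text{Minimize} & \sum_{e\in E}c(e)l(e)\\[2pt]
&\text{subject to} & \sum_{e\in W}l(e)\ge \mu(s_W,t_W)\quad\text{for every $S$-path } W,\\[2pt]
&& l\in\mathbf R_+^E .
\end{array}
$$

The *dual fractionality problem* asks for which integral $\mu$ there is a positive integer $k$, independent of $G$, such that $M^*(G;S,\mu)$ has a $1/k$-integral optimal solution. Karzanov solved it for 0-1 weights [12] and for metrics [13], and Hirai [5, 6] solved it in general. The answer involves the polyhedron

$$P=P(S,\mu)=\{p\in\mathbf R^S\mid p(i)+p(j)\ge\mu(i,j)\ \ (i,j\in S)\}.$$

Here $i=j$ is allowed, so $P\subseteq \mathbf R_+^S$. The set $T=T(S,\mu)$ of minimal elements of $P$ is the *tight span*, which goes back to Isbell [11] and Dress [4] in the metric case. A weight is *cyclically even* if it is integral and $\mu(h,i)+\mu(i,j)+\mu(j,h)$ is even for all $h,i,j\in S$. Our purpose is to give a new proof of Hirai's theorem.

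**Theorem 1.1** ([5, Theorem 1.3]). *Let $\mu$ be a cyclically even weight on a finite set $S$.*

(1) *If $\dim T\le2$, then $M^*(G;S,\mu)$ has a half-integral optimal solution for every $G=(V,E,c)$ with $S\subseteq V$.*

(2) *If $\dim T\ge3$, then for every positive integer $k$ there is $G=(V,E,c)$ with $S\subseteq V$ such that $M^*(G;S,\mu)$ has no $1/k$-integral optimal solution.*

**Overview.** The proof of (1) in [5] builds on work of Chepoi [3] and Karzanov [13]. It describes $T$ as a complex of $l_1$-octagons, subdivides the complex by a grid, and shows that an optimum can be moved to the grid-points if the grid is orientable. Half-integrality is then the statement that the grid of mesh $1/2$ is orientable, which takes a separate analysis of special vertices called cores. Our comparisons and numbering refer to the preprint [5]. The later accounts are the revised journal version [6], the survey [7], and the theory of folder complexes [8]. To our knowledge, these also rely on a cell structure and an orientation of it.

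We instead obtain (1) from the following statement, by writing down the maps $\rho_\theta$ directly.

**Theorem 1.2.** *Let $\mu$ be a cyclically even weight with $\dim T\le 2$. There are maps $\rho_\theta:T\to T\cap(\frac12\mathbf Z)^S$, for $0<\theta<1$, such that for all $p,q\in T$:*

(1) *$\rho_\theta(p)(i)=0$ whenever $p(i)=0$;*

(2) *$\int_0^1\|\rho_\theta(p)-\rho_\theta(q)\|_\infty\,d\theta\le\|p-q\|_\infty$.*

The idea is as follows. After an integral translation, every inequality of $P$ has an even right-hand side. On a face of $T$, each nonconstant coordinate is then obtained from one of two coordinates $x,y$ by a map $z\mapsto 2n\pm z$ with $n\in\mathbf Z$. We round $x+y$ and $x-y$ to integers by a rule that commutes with all these maps. The roundings on different faces therefore agree, and nothing has to be glued or oriented.

The proof of Theorem 1.1 (2) in [5] passes through a minimal metric dominating $\mu$, Dress' dimension criterion, and the theory of tight extensions. We avoid all three by working directly with the feasible region of $M^*$ for an explicit graph.

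Several ingredients are borrowed.

- Lemma 2.1 adapts the graph of tight inequalities from [4] and the perturbation along a stable set from [5, Lemma 3.4].
- Lemma 2.2 is Dress' retraction lemma [4], with a known proof. The use of points of $T$ as potentials is from [13, 5].
- The coordinates $x\pm y$ are the $l_1$-coordinates of [3, 5], and parity arguments for cyclically even weights appear in [3, 5, 6]. Theorem 1.2 is an explicit counterpart of Proposition 9.2 and Theorem 11.2 of [5].
- Rounding with a common threshold is standard [2]. Rounding toward even or odd integers occurs in discrete convex analysis [10].
- The 4-cycle argument in Section 5 is due to Avis [1]. The use of a long rigid configuration in $(\mathbf R^3,l_\infty)$ follows [13] and [5, Section 10].

What we add is formula (3.4), its verification, and the direct argument of Section 5. None of the results just cited is assumed.

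Section 2 proves two lemmas on $T$, and Section 3 proves Theorem 1.2. Sections 4 and 5 prove the two parts of Theorem 1.1. Section 6 records some consequences.

**Notation.** We write $\|\cdot\|$ for the $l_\infty$-norm and $\chi_A$ for the characteristic vector of a set $A$. A pair $ij$ of terminals, possibly with $i=j$, is *tight* for $p\in P$ if $p(i)+p(j)=\mu(i,j)$, and *slack* otherwise. The dimension of a finite union of polyhedra is the largest of their dimensions.

## 2 Elementary properties of the space $T(S,\mu)$

In this section $\mu$ is an arbitrary weight. For $p\in P$, let $H(p)$ be the graph whose edges are the tight pairs $ij$ with $\mu(i,j)>0$, and whose vertices are the ends of these edges. It has no loops and no isolated vertices, and each of its components contains a vertex $i$ with $p(i)>0$.

A point $p\in P$ is minimal exactly when every terminal belongs to a tight pair. If $p(i)=0$, then $ii$ is tight. If $p(i)>0$, then every tight pair containing $i$ is an edge of $H(p)$. Hence, for $p\in P$,

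$$p\in T\iff p\text{ vanishes outside the vertex set of }H(p).\tag{2.1}$$

For $p\in T$, define a face of $P$ by

$$F(p)=\{q\in P\mid \text{all edges of $H(p)$ are tight for $q$, and $q$ vanishes outside $H(p)$}\}.$$

By (2.1) we have $p\in F(p)\subseteq T$. Thus $T$ is the union of the finitely many polyhedra $F(p)$.

If $q,q'\in F(p)$, then $q-q'$ takes opposite values at the two ends of each edge of $H(p)$ and vanishes outside $H(p)$. So if $A\subseteq S$ meets every component of $H(p)$, then

$$\|q-q'\|=\max_{a\in A}|q(a)-q'(a)|\qquad(q,q'\in F(p)),\tag{2.2}$$

where an empty maximum is zero.

**Lemma 2.1.** *Let $n$ be the largest number of components of $H(p)$ over $p\in T$.*

(1) *$\dim T=n$.*

(2) *There are $q\in T$ and $2n$ distinct terminals $s_1,t_1,\dots,s_n,t_n$ among which the tight pairs for $q$ are exactly $s_1t_1,\dots,s_nt_n$. In particular, $q$ is positive on these terminals.*

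*Proof.* By (2.2), every $F(p)$ has dimension at most $n$, so $\dim T\le n$.

Take $p\in T$ such that $H(p)$ has $n$ components $C_1,\dots,C_n$. Let $I$ be maximal among the stable sets of $H(p)$ contained in $\{i\mid p(i)>0\}$, and let $N$ be the set of neighbors of $I$. By maximality, $p$ vanishes outside $I\cup N$. Hence each $C_a$ contains an edge $s_at_a$ between $I$ and $N$. For $\epsilon_1,\dots,\epsilon_n>0$, put

$$q=p+\sum_{a=1}^n\epsilon_a(\chi_{N\cap C_a}-\chi_{I\cap C_a}).$$

If the $\epsilon_a$ are small, then slack pairs stay slack. A tight pair meeting $I$ is an edge between $I$ and $N$ within one component, so it stays tight. For any other tight pair the sum of the two coordinates does not decrease, and it increases if the pair meets $N$.

Thus $q\in P$, and the tight pairs for $q$ that meet $I\cup N$ are exactly the edges of $H(p)$ between $I$ and $N$. These edges cover $I\cup N$, and $q$ vanishes elsewhere, so $q\in T$ by (2.1). This proves (2). Since the $\epsilon_a$ vary independently, it also proves $\dim T\ge n$. □

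**Lemma 2.2** ([4]). *There is a piecewise affine map $\phi:P\to T$ such that $\phi(p)\le p$ and $\|\phi(p)-\phi(q)\|\le\|p-q\|$ for all $p,q\in P$. In particular, $\phi$ fixes every point of $T$.*

*Proof.* For $i\in S$, let $\phi_i:P\to P$ lower the $i$-th coordinate to its least feasible value. This value is the largest of $0$ and the numbers $\mu(i,j)-p(j)$ with $j\ne i$, so $\phi_i$ is piecewise affine and nonexpansive. After $\phi_i$ is applied, $i$ belongs to a tight pair, and this pair stays tight under any further decrease within $P$. Let $\phi$ be the composition of all the $\phi_i$, in any order. □

## 3 Proof of Theorem 1.2

If $\mu=0$, then $T=\{0\}$ and there is nothing to prove. Assume $\mu\ne0$. By (2.1) and Lemma 2.1, $H(p)$ has one or two components for every $p\in T$. We regard $\theta$ as uniformly distributed on $(0,1)$, write $\mathbf E$ for expectation, and omit the subscript $\theta$.

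**Rounding in the plane.** A real number $z$ lies in a closed unit interval whose ends are an even integer $z_0$ and an odd integer $z_1$. Put

$$r(z)=\begin{cases}z_0&\text{if }|z-z_0|\le\theta,\\ z_1&\text{otherwise.}\end{cases}$$

The function $r$ is well defined, fixes the integers, and is nondecreasing. It satisfies $r(2n\pm z)=2n\pm r(z)$ for $n\in\mathbf Z$, and $\mathbf E\,r(z)=z$. By monotonicity,

$$\mathbf E\,|r(z)-r(z')|=|z-z'|.\tag{3.1}$$

Define

$$f(x,y)=\frac{r(x+y)+r(x-y)}2\ \in\ \tfrac12\mathbf Z .$$

Then $f$ is nondecreasing in $x$. For $n\in\mathbf Z$, the symmetry of $r$ gives

$$f(2n-x,y)=2n-f(x,y),\qquad f(x,2n-y)=f(x,y),\qquad f(n,y)=n,\tag{3.2}$$

where the third identity is the first one with $x=n$.

We also have $f(x,y)\pm f(y,x)=r(x\pm y)$. Put $R(x,y)=(f(x,y),f(y,x))$. Since $\max(|\alpha|,|\beta|)=\frac12|\alpha+\beta|+\frac12|\alpha-\beta|$, equation (3.1) yields

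$$
\begin{aligned}
\mathbf E\,\|R(x,y)-R(x',y')\|
&=\tfrac12\mathbf E\,|r(x+y)-r(x'+y')|+\tfrac12\mathbf E\,|r(x-y)-r(x'-y')|\\
&=\|(x,y)-(x',y')\|.
\end{aligned}\tag{3.3}
$$

**Definition of $\rho$.** Fix $h\in S$, put $\sigma(i)=\mu(h,i)$, and write $\tilde p=p-\sigma$ for $p\in\mathbf R^S$. The inequalities of $P$ become

$$\tilde p(i)+\tilde p(j)\ge m(i,j):=\mu(i,j)-\sigma(i)-\sigma(j)\qquad(i,j\in S).$$

Every $m(i,j)$ is an even integer, because $\mu$ is cyclically even.

A *base* of $p\in T$ is a pair $(a,b)$ of vertices of $H(p)$, possibly equal, such that $\{a,b\}$ meets every component. Given a vertex $a$, the possible choices of $b$ form one component: the other component if there are two, and the component of $a$ if there is only one. Define

$$
\rho(p)(a)=\begin{cases}\sigma(a)+f(\tilde p(a),\tilde p(b))&\text{if $(a,b)$ is a base of $p$},\\ 0&\text{if $a$ is not a vertex of $H(p)$.}\end{cases}\tag{3.4}
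$$

This does not depend on the choice of $b$. Indeed, $\tilde p(b')=m(b,b')-\tilde p(b)$ for each edge $bb'$ of $H(p)$, so the second identity in (3.2) applies.

The vector $\rho(p)$ is half-integral. If $p(i)=0$, then $\sigma(i)+f(\tilde p(i),y)=0$ for *every* $y$, by the third identity in (3.2). This proves property (1).

**Lemma 3.1.** *For $p\in T$, we have $\rho(p)\in F(p)$. In particular, $\rho(p)\in T$.*

*Proof.* Put $u=\rho(p)$. It vanishes outside $H(p)$. So it suffices to show that $\tilde u(i)+\tilde u(j)\ge m(i,j)$ for all $i,j\in S$, with equality if $ij$ is an edge of $H(p)$.

If $i$ and $j$ lie in different components of $H(p)$, then $(i,j)$ and $(j,i)$ are bases, and

$$\tilde u(i)+\tilde u(j)=r(\tilde p(i)+\tilde p(j))\ge r(m(i,j))=m(i,j).$$

Otherwise there is a single $y$ with $\tilde u(i)=f(\tilde p(i),y)$ and $\tilde u(j)=f(\tilde p(j),y)$. Indeed, vertices of the same component admit the same $b$ in (3.4), and any $y$ works for a terminal outside $H(p)$. By monotonicity and (3.2),

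$$\tilde u(i)\ge f(m(i,j)-\tilde p(j),\,y)=m(i,j)-\tilde u(j),$$

with equality if $ij$ is tight for $p$. □

**Lemma 3.2.** *If $p\in T$ and $q,q'\in F(p)$, then $\mathbf E\,\|\rho(q)-\rho(q')\|=\|q-q'\|$.*

*Proof.* Let $(a,b)$ be a base of $p$. The graph $H(q)$ contains $H(p)$. Each component of $H(q)$ has a vertex at which $q$ is positive, and this vertex belongs to $H(p)$. Hence $(a,b)$ is a base of $q$. Moreover, $\rho(q)\in F(p)$ by Lemma 3.1 and property (1). The same statements hold for $q'$.

We can therefore compute both distances by (2.2) with $A=\{a,b\}$:

$$
\begin{aligned}
\|q-q'\|&=\|(\tilde q(a),\tilde q(b))-(\tilde q'(a),\tilde q'(b))\|,\\
\|\rho(q)-\rho(q')\|&=\|R(\tilde q(a),\tilde q(b))-R(\tilde q'(a),\tilde q'(b))\|.
\end{aligned}
$$

Now apply (3.3). □

To prove property (2), let $p,q\in T$. By Lemma 2.2, $\phi$ maps the segment $[p,q]\subseteq P$ to a polygonal path in $T$ from $p$ to $q$, of length at most $\|p-q\|$. The finitely many polyhedra $F(\cdot)$ cover $T$, so this path can be cut into finitely many segments, each contained in one of them. Apply Lemma 3.2 to the ends of each segment and use the triangle inequality. This gives $\mathbf E\,\|\rho(p)-\rho(q)\|\le\|p-q\|$ and completes the proof of Theorem 1.2. □

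## 4 Proof of Theorem 1.1 (1)

We may assume that $G$ is connected. Indeed, we can add edges of capacity zero, since any feasible solution extends to them at no cost by giving them length $\max\mu$.

Let $l$ be an optimal solution, and let $d$ be the shortest path distance with respect to $l$. For $v\in V$, the vector $(d(v,i))_{i\in S}$ lies in $P$, because $d(v,i)+d(v,j)\ge d(i,j)\ge\mu(i,j)$. Let $p^v\in T$ be its image under $\phi$. By Lemma 2.2,

$$p^i(i)=0\quad(i\in S),\qquad \|p^u-p^v\|\le d(u,v)\le l(uv)\quad(uv\in E).$$

Put $q^v=\rho_\theta(p^v)$, and define half-integral lengths by $l_\theta(uv)=\|q^u-q^v\|$. Theorem 1.2 (1) gives $q^i(i)=0$ for $i\in S$. So any path between terminals $i$ and $j$ has $l_\theta$-length at least

$$\|q^i-q^j\|\ge q^i(j)-q^j(j)=q^i(j)+q^i(i)\ge\mu(i,j).$$

Thus $l_\theta$ is feasible for every $\theta$. By Theorem 1.2 (2), its expected cost is at most the cost of $l$. Hence some $l_\theta$ is optimal. □

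## 5 Proof of Theorem 1.1 (2)

Since $\dim T\ge3$, Lemma 2.1 gives $q\in T$ and six terminals $s_a,t_a$ $(a=1,2,3)$ on which $q$ is positive, and among which the tight pairs are exactly the three pairs $s_at_a$. Given $k$, fix an integer $n\ge2$ with $n>k\mu(s_1,t_1)$.

**The graph.** Define points of $\mathbf Z^3$ by

$$
(x^j,y^j,z^j)=\begin{cases}\big((j,0,0),\ (j,2,0),\ (j,0,2)\big)&\text{if $j$ is even},\\ \big((j,1,1),\ (j,-1,1),\ (j,1,-1)\big)&\text{if $j$ is odd}.\end{cases}
$$

For $0<j<n$, let $B_j$ be the complete bipartite graph with parts $\{x^{j-1},x^{j+1}\}$ and $\{x^j,y^j,z^j\}$. Let $\Gamma$ be the union of the $B_j$. Along each edge of $\Gamma$, every coordinate changes by $\pm1$.

Form $G$ from the disjoint union of $\Gamma$ and $S$ by joining each of the six terminals to all vertices of $\Gamma$. The capacities will be chosen last. Let $Q\subseteq\mathbf R_+^E$ be the feasible region of $M^*(G;S,\mu)$, which does not depend on them.

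Call a path from $s_a$ to $t_a$ *ascending* if all its inner vertices lie in $\Gamma$ and the $a$-th coordinate increases along each of its edges in $\Gamma$. This includes paths with a single inner vertex. Let $Q'$ be the face of $Q$ on which the constraints of all ascending paths hold with equality. Every edge of $G$ lies on an ascending path, so $Q'$ is bounded.

**Lemma 5.1.** *Some $l\in Q'$ is positive on all edges.*

*Proof.* For small $\epsilon>0$, give each edge of $\Gamma$ length $\epsilon$. For each vertex $v=(v_1,v_2,v_3)$ of $\Gamma$, put

$$l(s_av)=q(s_a)+\epsilon v_a,\qquad l(vt_a)=q(t_a)-\epsilon v_a\qquad(a=1,2,3).$$

These lengths are positive. Consider a path $s_a,u,\dots,w,t_a$ with no inner terminal and with $g$ edges in $\Gamma$. Its length is

$$\mu(s_a,t_a)+\epsilon\,\big(g-(w_a-u_a)\big)\ge\mu(s_a,t_a),$$

with equality if the path is ascending.

Every other $S$-path, say from $i$ to $j$, either has an inner terminal or has $ij$ slack for $q$. As $\epsilon\to0$, its length tends to $q(i)+q(j)$ plus twice the sum of $q$ over its inner terminals. In both cases this limit exceeds $\mu(i,j)$. There are finitely many paths, so $l\in Q'$ for small $\epsilon$. □

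**Lemma 5.2.** *Every $l\in Q'$ is constant on the edges of $\Gamma$.*

*Proof.* Let $u,v,w,v'$ be a 4-cycle of $\Gamma$. The distinct points $u$ and $w$ differ by $2$ in some coordinate, say $w_a=u_a+2$. Then the paths $s_a,u,v,w,t_a$ and $s_a,u,v',w,t_a$ are both ascending, so

$$l(uv)+l(vw)=l(uv')+l(v'w).$$

The same argument for $v$ and $v'$ gives

$$l(uv)+l(uv')=l(vw)+l(v'w).$$

Adding these equations yields $l(uv)=l(v'w)$. Thus opposite edges of a 4-cycle have equal length.

In a copy of $K_{2,3}$ with parts $\{u,w\}$ and $\{v^1,v^2,v^3\}$, this says that $l(uv^i)=l(wv^j)$ whenever $i\ne j$. These equations force all six lengths to be equal. So $l$ is constant on each $B_j$. Finally, $B_j$ and $B_{j+1}$ share the edge $x^jx^{j+1}$. □

By Lemma 5.1, the polytope $Q'$ has an extreme point $l^*$ with $\alpha:=l^*(x^0x^1)>0$. By Lemma 5.2, the ascending path $s_1,x^0,\dots,x^n,t_1$ has $n$ edges of length $\alpha$ in $\Gamma$. Hence

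$$0<\alpha\le\mu(s_1,t_1)/n<1/k,$$

and $l^*$ is not $1/k$-integral.

Since $Q'$ is a face of $Q$, the point $l^*$ is extreme in $Q$. Let $c$ be the sum of the coefficient vectors of all constraints of $Q$ that hold with equality at $l^*$, including the nonnegativity constraints. Then $c$ is a nonnegative integral capacity. A point of $Q$ minimizes $\sum_e c(e)l(e)$ exactly when it satisfies all these constraints with equality, and $l^*$ is the only such point. Therefore $M^*(G;S,\mu)$ has no $1/k$-integral optimal solution. □

## 6 Concluding remarks

Section 5 uses no parity or rationality assumption, so Theorem 1.1 (2) holds for every weight. If $\mu$ is integral, then $2\mu$ is cyclically even and $T(S,2\mu)=2T(S,\mu)$. We thus recover the full answer to the dual fractionality problem: an integral weight has $1/4$-integral dual optima if $\dim T\le2$, and admits no common denominator otherwise.

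Theorem 1.2 also gives the discrete location theorem [5, Theorem 1.6]. Let $\mu$ be cyclically even with $\dim T\le2$, and consider minimizing $\sum_{uv\in E}c(uv)\|p^u-p^v\|$ over points $p^v\in T$ with $p^i(i)=0$ for $i\in S$. Applying $\rho_\theta$ shows that the minimum is attained with all $p^v$ in the finite set $T\cap(\frac12\mathbf Z)^S$. Rational weights with $\dim T\le 2$ reduce to this case by scaling.

Our argument concerns dual solutions only. Hirai [9] proved that $\dim T\le2$ also bounds the denominators of optimal multiflows for integral capacities, and we do not reprove that result.
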